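# Computational Limits of Automatic Feature Aggregation: Lattice Hardness of Regression with Rare Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rare features can be pooled when their regression coefficients take only a few distinct values. We ask whether an efficient estimator can profit from this without being told the groups. Assuming the hardness of learning with errors (LWE), we show that in general it cannot. We construct a prior on a few values for which underdetermined regression data are computationally indistinguishable from data with Gaussian coefficients. Ridge regression is then asymptotically optimal among efficient estimators, even where exhaustive search has vanishing error. The result is universal in the design. It covers sparse 0/1 matrices with unequal feature frequencies, dense non-Gaussian matrices, and arbitrary sparse count matrices after a small fraction of random insertions. The reduction embeds LWE samples in the regression problem through a Markov chain that starts in equilibrium, so it preserves the law of the design exactly and needs no mixing bound.

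## 1 Introduction

Let $y=X\beta^\star+\sigma\epsilon$, with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim N(0,I_n)$. In text or microbiome data, $X$ is a sparse matrix of counts and $n<p$. Yan and Bien (2018) showed the value of merging rare features that share a coefficient, using a tree supplied in advance. Jalali, Javanmard and Fazel (2019) proposed to learn the groups from the data. Their model is the set $\mathcal S_{k,d}$ of $k$-sparse vectors whose $k$ largest magnitudes take at most $d$ values, and their estimator penalizes a tractable norm built from this set. They compare its in-sample prediction bound with that of the Lasso. The question behind their proposal remains: *when features are rare, can any efficient method exploit the fact that there are few distinct values?*

We give a negative answer under a standard cryptographic assumption. For example, take independent Bernoulli features, about $p^\alpha$ of them active in each sample, with $n=0.99p$ and $\sigma=1$. Let $d=p^\eta$ for a small $\eta>0$. There is a prior on $d$ values for which exhaustive search has polynomially small relative error. Yet no efficient test can tell that the coefficients repeat, and no efficient estimator improves on ridge regression.

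The difficulty is the design. Known lattice reductions for regression over the reals produce Gaussian designs, and use the fact that linear maps preserve Gaussianity. A sparse 0/1 matrix has no such invariance. Converting a Gaussian design entry by entry would destroy the linear relation between $X$ and $y$.

### 1.1 Summary of Technical Contributions

1. We prove that few-valued and Gaussian coefficients are indistinguishable for a broad class of designs, at every inverse-polynomial noise level (Theorem 2.3). This determines the best efficient estimation error, including its constant.
2. We show how to sample a design together with posterior fluctuations whose fractional parts are dictated by an external random source (Section 3). This is the main new tool.
3. We pass from moderate to small noise by letting each scale of the signal serve as noise for the scale above it (Section 4.2).

Concentration estimates are proved in the appendices.

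**Notations.** Limits are taken as $p\to\infty$. The rows of $X$ are $x_i$, and $\|M\|$ is the operator norm. Constants $c,C>0$ may depend on the constant $K$ below. The LWE dimension is $m=m(p)\ge\log^2p$. We write $A\lesssim B$ if $A\le m^{c_0}B$ for an absolute constant $c_0$ and all large $p$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(m)}$. Polynomially many such events hold simultaneously w.o.p.

*Efficient* means computable by randomized circuits of size $\mathrm{poly}(p)$. We write $\mathcal P\approx\mathcal P'$ if every efficient test has advantage $o(1)$ between the two laws. As is customary, reductions are described in real arithmetic; polynomially many bits of precision suffice. The design need not be efficiently samplable, since by averaging its draws can be hardwired in a circuit.

## 2 Motivation: Aggregation without Side Information

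### 2.1 The Designs and the Assumption

**Definition 2.1 (Admissible Design).** Fix $K\ge2$, let $1\le s\le p$, and put $\rho=s/p$. A design $X=X^0+X^1$ is *$(s,K)$-admissible* if $n\le(1-1/K)p$ and the following hold.

- $X^0$ is deterministic, $|X^0_{ij}|\le K$, and each of its rows and columns has $\ell_1$ norm at most $Ks$.
- $X^1$ has independent entries, with $|X^1_{ij}|\le K\log p$, $\ \mathbb E|X^1_{ij}|\le K\rho$ and $\mathbb E(X^1_{ij})^2\le K\rho$.
- There is a probability law $\nu$ of variance at least $\rho/K$ such that the law of every $X^1_{ij}$ is at least $\nu/K$ as a measure.

Thus $s$ is, up to constants, the number of active features in a sample. Three examples are:

- Independent $\mathrm{Bernoulli}(\rho_{ij})$ entries, with any $\rho\le\rho_{ij}\le\min\{K\rho,1/2\}$.
- Independent signs, and also Poisson counts or Gaussians after a truncation that costs $o(1)$ in total variation.
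- *Any* document-term matrix with bounded counts and with row and column sums at most $100s$, after about $s$ random words are inserted in each document.

**Assumption 2.2 (LWE in dimension $m$).** Let $q\in[p^5,2p^5]$ be prime, let $\chi$ be $N(0,m)$ rounded to the nearest integer, and draw $w\sim\chi^{\otimes m}$. Any $\mathrm{poly}(p)$ independent samples $(a,\langle a,w\rangle+e\bmod q)$, with $a$ uniform in $\mathbb Z_q^m$ and $e\sim\chi$, are indistinguishable from uniform samples in the sense of $\approx$.

For $m=p^\eta$ with any fixed $\eta>0$, this is the usual polynomial hardness of LWE. For $m$ a large power of $\log p$, it is subexponential hardness with a subexponential modulus. By Regev (2009) and Applebaum et al. (2009), the assumption holds unless quantum circuits of size $\mathrm{poly}(p)$ approximate the shortest vector length of every $m$-dimensional lattice within a factor $\mathrm{poly}(p)$.

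### 2.2 Computational and Statistical Bounds

For a law $\pi$ on $\mathbb R$, let $\mathcal P(\pi,\sigma)$ be the law of $(X,y)$ when $\beta^\star\sim\pi^{\otimes p}$ is independent of $X$ and $\epsilon$. Under the prior $N(0,1)$, the posterior covariance is
$$\Sigma_\sigma=(I+X^{\mathsf T}X/\sigma^2)^{-1},\qquad 0\preceq\Sigma_\sigma\preceq I,\qquad \operatorname{Tr}\Sigma_\sigma\ge p-n .$$

**Theorem 2.3.** For every $K$ there is $C$ with the following property. Suppose Assumption 2.2 holds and $X$ is $(s,K)$-admissible with $s\ge m^C$. Then there is a symmetric prior $\pi$ of variance $1+o(1)$, supported on $d\le m^C$ points of $[-2\sqrt m,2\sqrt m]$ and depending only on $(m,s,K)$, such that for every $\sigma\ge s^{-K}$:

1. $\mathcal P(\pi,\sigma)\approx\mathcal P(N(0,1),\sigma)$.
2. If $\beta^\star\sim\pi^{\otimes p}$, then for every efficient estimator $\widehat\beta$ and every fixed $\eta>0$, with probability $1-o(1)$,
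$$\frac1p\|\widehat\beta-\beta^\star\|_2^2\ \ge\ \frac1p\operatorname{Tr}\Sigma_\sigma-\eta\ \ge\ 1-\frac np-\eta .$$

The first inequality is sharp. The risk of the ridge estimator $X^{\mathsf T}(XX^{\mathsf T}+\sigma^2I)^{-1}y$ depends on only two moments of the prior, so given $X$ it equals $(1+o(1))\operatorname{Tr}\Sigma_\sigma$. The lower bound applies in particular to doubly-sparse regularization, with any efficient tuning rule.

The obstacle is computational, as the next bound shows. It is proved in Appendix C.

**Proposition 2.4 (Exhaustive Search).** Let $X$ be $(s,K)$-admissible with $s\to\infty$, let $d\le p$, and let $n\ge Cp\log(2d)/\log s$. For each $B>0$ there is an estimator such that, for every $\beta^\star\in\mathcal S_{p,d}$ with $\|\beta^\star\|_\infty\le B$, with probability $1-o(1)$,
$$\frac1p\|\widehat\beta-\beta^\star\|_2^2\le \frac{C(\sigma+B\log p)^2}{\sqrt s}.$$

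### 2.3 Examples

Take $\sigma=1$ and fix $\alpha,\delta\in(0,1)$. The table gives the squared error per coordinate under the prior $\pi$. In the first row $\eta$ is any sufficiently small constant. In the second, $s$ is a sufficiently large power of $\log p$.

| LWE hardness | $s$ | $d$ | $n$ | Exhaustive search | Any efficient estimator |
|---|---|---|---|---|---|
| polynomial | $p^\alpha$ | $p^\eta$ | $\delta p$ | $\le p^{-\alpha/3}$ | $\ge1-\delta-o(1)$ |
| subexponential | $\mathrm{polylog}\,p$ | $\mathrm{polylog}\,p$ | $\delta p$ | $o(1)$ | $\ge1-\delta-o(1)$ |
| subexponential | $p^\alpha$ | $\mathrm{polylog}\,p$ | $Cp\frac{\log\log p}{\log p}$ | $\le p^{-\alpha/3}$ | $\ge1-o(1)$ |

In the last row no efficient estimator improves on $\widehat\beta=0$.

**Sparse vectors and Zipf's law.** Suppose only that some $k=p^{\Omega(1)}$ columns form an admissible matrix, independent of the other columns. Place the prior on these columns and zeros elsewhere. Theorem 2.3 gives relative squared error at least $1-n/k-o(1)$ on $\mathcal S_{k,d}$, even when the support is revealed. This covers word frequencies proportional to $1/j$, since the rarest $(1-1/K)p$ words have comparable frequencies.

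### 2.4 Existing Approaches

Zhang, Wainwright and Jordan (2014) prove hardness of sparse regression for specially constructed designs. Buhai, Ding and Tiegel (2024) and Kelner et al. (2024) treat correlated Gaussian designs under a conjecture on sparse PCA. The closest lattice-based work is that of Gupte, Vafa and Vaikuntanathan (2024). They treat ill-conditioned Gaussian designs, and isotropic Gaussian designs in a regime where the signal is not identifiable. Li (2026) examines whether earlier reductions prove lattice hardness of the related MIMO decoding problem. Bangachev et al. (2024) obtain hardness for sparse equations, but modulo $q$ and with more equations than unknowns.

The idea of using LWE to hide discreteness along a secret direction is due to Bruna et al. (2021); see also Gupte, Vafa and Vaikuntanathan (2022). For a standard Gaussian design it can be applied by drawing the rows orthogonally to a matrix of Gaussian samples, and we claim no novelty for that case. To our knowledge, no earlier reduction from a worst-case problem covers identifiable real-valued regression with a sparse or discrete random design, or with a perturbation of an arbitrary design.

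## 3 Steering a Posterior Sample

Throughout this section $X$ is admissible, $s\ge m^C$ with $C$ large, and
$$\sigma_0=s^{1/3},\qquad\Sigma=\Sigma_{\sigma_0}.$$
Given $X$, let $G\in\mathbb R^{p\times m}$ have independent $N(0,\Sigma)$ columns, and denote its rows by $g_j$. For every $w\neq0$, the vector $Gw/\|w\|_2$ is a centered posterior sample. We will arrange that each $g_j$ is congruent to a rescaled LWE vector. The LWE labels will then reveal the fractional parts of this sample.

The constraint is that $XG$ must remain of order $\sigma_0$. With $X$ fixed, $g_j$ can move only by about $\sigma_0/\sqrt s$, and a grid that fine is hidden by the noise anyway. We show that $g_j$ can move by $m^{-O(1)}$, regardless of $s$, if $X$ moves with it.

### 3.1 The Joint Law and its Swaps

Generate each $X^1_{ij}$ by tossing a coin with success probability $1/K$. On success draw it from $\nu$, and otherwise from the remaining part of its law. Independently, split the features into $\lfloor p/2\rfloor$ uniformly random pairs. For the $l$-th pair $(a,b)$, put
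$$f_l=e_a-e_b,\qquad D_{il}=\tfrac12(X^1_{ia}-X^1_{ib})\,\mathbf 1\{\text{both coins succeeded}\}.$$
The *swap* $(i,l)$ exchanges $X^1_{ia}$ and $X^1_{ib}$ if both coins succeeded, and otherwise does nothing. It sends $x_i$ to $x_i-2D_{il}f_l$ and $D_{il}$ to $-D_{il}$. The swaps commute and preserve the law of the design. The coins and the pairing never change, and we regard them as part of $X$.

Let $\mu$ be the joint law of $(X,G)$. Relative to the law of $X$ times Lebesgue measure, its density is proportional to $e^{-U}$, where
$$U(X,G)=\frac12\|G\|_F^2+\frac{\|XG\|_F^2}{2\sigma_0^2}-\frac m2\log\det\Big(I+\frac{X^{\mathsf T}X}{\sigma_0^2}\Big).$$
Let $P_{il}$ perform the swap $(i,l)$ with probability $e^{-U'}/(e^{-U}+e^{-U'})$, where $U'$ is the value after the swap. On $L^2(\mu)$, this is the orthogonal projection onto functions invariant under that swap. Let $P$ be the average of all the $P_{il}$.

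Write $r_i=G^{\mathsf T}x_i$ and $\gamma_l=G^{\mathsf T}f_l$. Let $\Sigma_{-i}$ be $\Sigma$ computed without row $i$, and put $S_i=\sigma_0^2+x_i^{\mathsf T}\Sigma_{-i}x_i$. The determinant in $U$ equals $S_i$ times a factor that does not involve $x_i$.

**Lemma 3.1.** Under $\mu$, w.o.p., for all $i$ and $j$:

1. Each of $\sum_i|X_{ij}|$, $\ \sum_iX_{ij}^2$, $\ \sum_lD_{il}^2$ and $\|D\|^2$ is $\lesssim s$.
2. $S_i\ge cs$ and $\sum_lD_{il}^2\,f_l^{\mathsf T}\Sigma f_l\ge cs$.
3. $\|g_j\|_2\lesssim1$ and $\|r_i\|_2\lesssim\sigma_0$.

Lemma 3.1 is proved in Appendix A. Note also that $|D_{il}|\lesssim1$ always.

We need one more estimate. Given $X$, the family $(\gamma_l)$ is Gaussian with covariance at most $2I$, because the $f_l$ are orthogonal. Let $F$ be a monomial of degree at most three on $\mathbb R^m$, and let the vector $b$ depend only on $X$. The Gaussian Poincaré inequality gives $\operatorname{Var}(\sum_lb_lF(\gamma_l)\mid X)=O(\|b\|_2^2)$. By hypercontractivity, a cubic Gaussian polynomial deviates from its mean by $u$ standard deviations with probability at most $Ce^{-cu^{2/3}}$. Hence, w.o.p.,
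$$\Big|\sum_lb_l\big(F(\gamma_l)-\mathbb E[F(\gamma_l)\mid X]\big)\Big|\lesssim\|b\|_2. \tag{3.1}$$

### 3.2 A Decomposition of the Gradient

The gradient of $U$ in $g_j$ is
$$V_j=g_j+\sigma_0^{-2}\sum_iX_{ij}r_i .$$
It can be as large as $\sqrt s/\sigma_0$. The next lemma shows that the swaps average out nearly all of it.

**Lemma 3.2.** There are an absolute constant $c_1$ and $T=\mathrm{poly}(p)$ such that $Q=P^T$ has the following property. For each $j$ we can write $V_j=V'+V''$, where $\|V'\|_2\le m^{c_1}$ everywhere and $\mathbb E_\mu\|QV''\|_2\le p^{-10}$.

*Proof of Lemma 3.2.* Fix $j$, and omit the pair containing $j$ from all sums over $l$. The remaining swaps do not change column $j$. Let $\theta_{il}=(U-U')/2$ for the swap $(i,l)$, and let $S_i'$ be the value of $S_i$ after it. Then
$$\theta_{il}=\alpha_{il}+\frac m4\log\frac{S_i'}{S_i},\qquad \alpha_{il}=\frac{D_{il}\langle\gamma_l,r_i\rangle-D_{il}^2\|\gamma_l\|_2^2}{\sigma_0^2}.$$
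Put $Z_{il}=D_{il}(1+\tanh\theta_{il})$. Since $1+\tanh\theta_{il}=2e^{-U'}/(e^{-U}+e^{-U'})$ and the swap negates $D_{il}$, we have $P_{il}Z_{il}=0$.

Define
$$\xi_i=\sum_lD_{il}\gamma_l,\qquad\Gamma_i=\sum_lD_{il}^2\gamma_l\gamma_l^{\mathsf T},\qquad\Lambda_i=\sum_lD_{il}^2f_l^{\mathsf T}\Sigma f_l .$$
Then $\mathbb E[\Gamma_i\mid X]=\Lambda_iI$. The bounds in Steps 1 and 2 hold w.o.p. By Lemma 3.1 and (3.1), we have $\Lambda_i\ge cs/2$ and $\|\Gamma_i-\Lambda_iI\|\lesssim\sqrt s$. Since $s\ge m^C$, this gives $\Gamma_i\succeq I$, and
$$\|\Gamma_i^{-1}\|\lesssim s^{-1},\qquad\|\Gamma_i^{-1}-\Lambda_i^{-1}I\|\lesssim s^{-3/2},\qquad\|\xi_i\|_2\lesssim\sqrt s, \tag{3.2}$$
where the last bound is again (3.1).

*Step 1: an identity for each row.* We claim that
$$\sum_l\gamma_lZ_{il}=\xi_i+\sigma_0^{-2}\Gamma_ir_i+\zeta_i,\qquad\|\zeta_i\|_2\lesssim1. \tag{3.3}$$
Expanding the left side shows that
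$$\zeta_i=-\sigma_0^{-2}\sum_lD_{il}^3\|\gamma_l\|_2^2\gamma_l+\sum_l\gamma_lD_{il}(\tanh\theta_{il}-\alpha_{il}).$$
The first sum is odd in $G$. By (3.1), the first term is therefore $\lesssim\sqrt s/\sigma_0^2\le1$.

For the second term, use $\|\gamma_l\|_2\lesssim1$ and
$$|\tanh\theta_{il}-\alpha_{il}|\le|\alpha_{il}|^3+m\,|\log(S_i'/S_i)|.$$
As $|\alpha_{il}|\lesssim|D_{il}|/\sigma_0$, the cubes contribute $\lesssim s/\sigma_0^3=1$. For the logarithms, note that
$$S_i'-S_i=-4D_{il}f_l^{\mathsf T}\Sigma_{-i}x_i+4D_{il}^2f_l^{\mathsf T}\Sigma_{-i}f_l,\qquad\sum_l(f_l^{\mathsf T}\Sigma_{-i}x_i)^2\le2S_i .$$
In particular $|S_i'-S_i|/S_i\lesssim s^{-1/2}$, so $|\log(S_i'/S_i)|\le2|S_i'-S_i|/S_i$. Cauchy–Schwarz now gives
$$\sum_l|D_{il}|\,|\log(S_i'/S_i)|\lesssim\frac{\sqrt{sS_i}+s}{S_i}\lesssim1 .$$
This proves (3.3).

*Step 2: summing over rows.* Let $Y=\sum_{i,l}Y_{il}$, where $Y_{il}=X_{ij}\Gamma_i^{-1}\gamma_lZ_{il}$ if $\Gamma_i\succeq I$, and $Y_{il}=0$ otherwise. The factor multiplying $Z_{il}$ is invariant under the swap $(i,l)$, so $P_{il}Y_{il}=0$. By (3.3),
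$$V_j-Y=g_j-\sum_iX_{ij}\Gamma_i^{-1}\zeta_i-\sum_iX_{ij}(\Gamma_i^{-1}-\Lambda_i^{-1}I)\xi_i-\sum_i\frac{X_{ij}}{\Lambda_i}\xi_i .$$
The first three terms are $\lesssim1$, by Lemma 3.1, (3.2) and (3.3). The last sum equals $\sum_l(D^{\mathsf T}v)_l\gamma_l$ with $v_i=X_{ij}/\Lambda_i$. Its coefficients depend only on $X$, and $\|D^{\mathsf T}v\|_2\lesssim\sqrt s\cdot s^{-1/2}=1$. So it is also $\lesssim1$, by (3.1).

Thus $\|V_j-Y\|_2\le m^{c_1}$ w.o.p., for an absolute constant $c_1$. Let $V'=V_j-Y$ on this event and $V'=0$ off it, and put $V''=V_j-V'$. Both $V_j$ and the $Y_{il}$ have second moments at most $\mathrm{poly}(p)$. By Cauchy–Schwarz, $\mathbb E_\mu\|V''-Y\|_2=p^{-\omega(1)}$.

*Step 3: averaging out $Y$.* The operator $Q$ is a contraction in $L^1(\mu)$, so it remains to bound $QY$. Work in $L^2(\mu;\mathbb R^m)$. For any $\phi$,
$$\langle Y,\phi\rangle=\sum_{i,l}\langle Y_{il},(I-P_{il})\phi\rangle\le\Big(\sum_{i,l}\|Y_{il}\|_{L^2}^2\Big)^{1/2}\big(np\,\langle\phi,(I-P)\phi\rangle\big)^{1/2}.$$
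Take $\phi=Q\psi$ with $\|\psi\|_{L^2}=1$. Since $0\preceq P\preceq I$, we have $\langle\phi,(I-P)\phi\rangle\le1/(2T)$. Hence $\|QY\|_{L^2}\le\mathrm{poly}(p)/\sqrt T$, and a large polynomial $T$ finishes the proof. ∎

Step 3 is a standard estimate from the theory of Kipnis and Varadhan (1986). It controls a single function and requires no spectral gap.

### 3.3 Moving One Row

We use the dragging move of Neal (2005). Fix $j$, a displacement $h\in\mathbb R^m$, and a large $N=\mathrm{poly}(p)$. Starting from $(X,G)$, put $X_{-1}=X$ and $G_t=G+(t/N)e_jh^{\mathsf T}$. For $t=0,\dots,N$, obtain $X_t$ by applying $Q$ to $(X_{t-1},G_t)$. Define
$$W_t=\sum_{0\le u<t}\big[U(X_u,G_{u+1})-U(X_u,G_u)\big].$$
Accept $(X_N,G_N)$ with probability $\min\{1,e^{-W_N}\}$, and otherwise return $(X,G)$.

**Lemma 3.3.** Let $(X,G)\sim\mu$, and let $h$ be independent of it and symmetrically distributed. Then the output has law $\mu$. If $\|h\|_2\le m^{-c_1}/2$, then $\mathbb P(W_N>1)\le p^{-8}$.

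*Proof of Lemma 3.3.* The design stays in one finite orbit of the swaps, on which its law is uniform. Let $Q_t$ be the transition matrix of $Q$ on this orbit at $G_t$. It is reversible with respect to $e^{-U(\cdot,G_t)}$, so
$$e^{-U(X_{-1},G_0)}\prod_{t=0}^NQ_t(X_{t-1},X_t)\cdot e^{-W_N}=e^{-U(X_N,G_N)}\prod_{t=0}^NQ_t(X_t,X_{t-1}).$$
The right side is the weight of the reversed path, which has displacement $-h$ and replaces $W_N$ by $-W_N$. The acceptance rule therefore satisfies detailed balance. This proves the first claim.

Now fix $h$. For every $\phi\ge0$,
$$\mathbb E\big[\phi(X_{t-1},G_t)e^{-W_t}\big]=\mathbb E\big[\phi(X_t,G_t)e^{-W_t}\big]=\mathbb E_\mu\phi. \tag{3.4}$$
This is the identity of Jarzynski (1997). It follows by induction, since $Q$ preserves $\mu$ and each new factor in $e^{-W_t}$ is the density ratio of the translation.

Let $\tau$ be the first $t$ with $W_t>1$. The event $\{t<\tau\}$ is determined before $X_t$ is drawn, and its indicator is at most $e^{1-W_t}$. Since $U$ is quadratic in $g_j$,
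$$W_{\tau\wedge N}=\frac1N\sum_{t<\tau\wedge N}\langle h,V_j(X_t,G_t)\rangle+O\Big(\frac{\mathrm{poly}(p)}N\Big).$$
Split each $V_j(X_t,G_t)$ into its conditional mean $(QV'+QV'')(X_{t-1},G_t)$ and a martingale difference.

- The terms $QV'$ contribute at most $1/2$.
- By (3.4), the terms $QV''$ contribute at most $ep^{-10}$ in $L^1$.
- By (3.4), the martingale has second moment at most $e\,\mathbb E_\mu\|V_j\|_2^2/N$.

For a large polynomial $N$, we get $\mathbb E(W_{\tau\wedge N}-1/2)_+\le p^{-9}$. Markov's inequality gives $\mathbb P(\tau\le N)\le2p^{-9}$. ∎

**Proposition 3.4 (Steering).** Let $0<\delta\le m^{-c_1-1}$. There is an efficient algorithm that reads $pm$ independent uniform points $\tilde a_\iota\in\mathbb R^m/\mathbb Z^m$ and outputs $(X,G)$ with law exactly $\mu$. With probability $1-o(1)$ it also outputs distinct indices $\iota_1,\dots,\iota_p$ such that
$$g_j/\delta\equiv\tilde a_{\iota_j}\pmod{\mathbb Z^m}\qquad\text{for every }j.$$

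*Proof of Proposition 3.4.* Draw $X$, and then $G$ given $X$. For each $j$ in turn, attempt $m$ dragging moves. Each attempt reads a fresh point $\tilde a$ and uses the unique $h\in[-\delta/2,\delta/2)^m$ with $(g_j+h)/\delta\equiv\tilde a$.

This $h$ is uniform on the cube and independent of the current state. By Lemma 3.3, the state has law $\mu$ after every attempt. An attempt with $W_N\le1$ is accepted whenever its uniform acceptance variable is below $1/e$. So the probability that some row has no accepted move is at most $p(1-1/e)^m+mp^{-7}=o(1)$.

Let $\iota_j$ index the last accepted move for row $j$. No later step changes $g_j$. ∎

## 4 From LWE to Regression

### 4.1 Moderate Noise

Let $\varphi$ be the standard normal density, and put $\Delta=m^{-c_1-3}$. Let $\pi_0$ be the law on $\Delta\mathbb Z$ with weights proportional to $\varphi$.

**Proposition 4.1.** Under Assumption 2.2, $\ \mathcal P(\pi_0,\sigma_0)\approx\mathcal P(N(0,1),\sigma_0)$.

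*Proof of Proposition 4.1.* Put $\Delta_1=\sqrt2\Delta$. Poisson summation gives, uniformly in $x$,
$$\Delta_1\sum_{z\in\Delta_1\mathbb Z}\varphi(z-x)=1+O(e^{-m}). \tag{4.1}$$
W.o.p., $w\ne0$ and all entries of $w$ and all LWE errors are at most $m$ in absolute value. Suppose for now that we know $\omega=\|w\|_2\le m^{3/2}$. Given samples $(a,b)$, proceed as follows.

1. Add an independent uniform variable on $[0,1)$ to each coordinate and divide by $q$. This gives pairs $(\tilde a,\tilde b)$ with $\tilde a$ uniform on the torus.
2. Run Proposition 3.4 on the points $\tilde a$, with $\delta=\Delta_1\omega$.
3. Draw $y_0\sim N(0,XX^{\mathsf T}+\sigma_0^2I)$, and let $\bar\beta=X^{\mathsf T}(XX^{\mathsf T}+\sigma_0^2I)^{-1}y_0$.
4. For each $j$, draw $t_j$ from the set $\Delta_1\mathbb Z-\bar\beta_j-\Delta_1\tilde b_{\iota_j}$ with weights proportional to $\varphi$. This is randomized rounding as in Peikert (2010).
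5. Output $X$ and $y=(y_0+Xt+\sigma_0\epsilon')/\sqrt2$, with a fresh $\epsilon'\sim N(0,I_n)$.

Step 2 never reads the labels $\tilde b$.

*Uniform samples.* The selected labels are independent and uniform, and independent of $(X,y_0)$. By (4.1), $t$ is within $o(1)$ in total variation of an independent $N(0,I_p)$ vector. The output is therefore within $o(1)$ of $\mathcal P(N(0,1),\sigma_0)$.

*LWE samples.* Condition on $w$. We still have $(X,G)\sim\mu$. So $\beta=\bar\beta+Gw/\omega$ has law $N(\bar\beta,\Sigma)$ given $(X,y_0)$, which is the Gaussian posterior. Hence
$$y_0=X\beta+\sigma_0\epsilon,$$
where $X$, $\beta\sim N(0,I_p)$ and $\epsilon\sim N(0,I_n)$ are independent.

Since $w$ is an integer vector, $\langle g_j,w\rangle/\omega\equiv\Delta_1\langle\tilde a_{\iota_j},w\rangle$ modulo $\Delta_1$. Also, $\tilde b$ and $\langle\tilde a,w\rangle$ differ by at most $3m^2/q$ modulo one. Therefore
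$$\bar\beta_j+\Delta_1\tilde b_{\iota_j}\equiv\beta_j+e_j'\pmod{\Delta_1},\qquad|e_j'|\le p^{-4}.$$
So $z=\beta+e'+t$ lies in $(\Delta_1\mathbb Z)^p$. Given all earlier steps, its coordinates are independent, with weights proportional to $\varphi(z_j-\beta_j-e_j')$. Moreover,
$$\sqrt2\,y=Xz+\sigma_0(\epsilon+\epsilon')-Xe'.$$

Removing $e'$ from the weights costs $O(\|e'\|_1)=o(1)$ in total variation. Removing the term $Xe'$ costs at most $\|Xe'\|_2/\sigma_0=o(1)$, because $\epsilon'$ is fresh. After these changes $z$ is independent of $(X,\epsilon,\epsilon')$. By (4.1), its coordinates are independent with probabilities $(1+O(e^{-m}))\Delta_1(\varphi*\varphi)(z_j)$. Thus $z/\sqrt2$ is within $o(1)$ of $\pi_0^{\otimes p}$, and the output is within $o(1)$ of $\mathcal P(\pi_0,\sigma_0)$.

*The unknown norm.* Suppose a test separates the two regression laws with constant advantage for infinitely many $p$. For each candidate $\omega^2\in\{1,\dots,m^3\}$, run the reduction and the test $p$ times on fresh samples. For uniform samples, every acceptance frequency is close to the acceptance probability under the Gaussian prior. For LWE samples, the frequency at the correct candidate differs from it by a constant. This contradicts Assumption 2.2. ∎

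### 4.2 Small Noise

**Lemma 4.2.** If $X$ is admissible and $s\ge m^C$, then $XX^{\mathsf T}\succeq sm^{-5}I$ w.o.p.

Lemma 4.2 is proved in Appendix B. Sharper bounds are known for centered matrices; see Dumitriu and Zhu (2022).

*Proof of Theorem 2.3, part 1.* Put $\kappa=m^{5/2}s^{-1/6}\le s^{-1/8}$ and $R=\lceil8(K+1)\rceil$. Then $\kappa^R\sigma_0\le s^{-K}\le\sigma$. By Lemma 4.2, $\kappa^2XX^{\mathsf T}\succeq\sigma_0^2I$ w.o.p.

For $0\le u\le R+1$, let $\mathcal H_u$ be the law of the data with noise level $\sigma$ and
$$\beta^\star=\sum_{v=0}^R\kappa^vz_v .$$
Here the $z_v$ are independent, with law $\pi_0^{\otimes p}$ for $v<u$ and $N(0,I_p)$ for $v\ge u$.

The laws $\mathcal H_u$ and $\mathcal H_{u+1}$ differ only in $z_u$. Given $X$ and $y'=Xz_u+\sigma_0\epsilon$, draw $z_0,\dots,z_{u-1}$ and output
$$\kappa^uy'+X\sum_{v<u}\kappa^vz_v+N\Big(0,\ \sigma^2I+\sum_{v>u}\kappa^{2v}XX^{\mathsf T}-\kappa^{2u}\sigma_0^2I\Big).$$
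The covariance is positive semidefinite for $u=R$ by the choice of $R$, and w.o.p. for $u<R$ by Lemma 4.2. Up to $o(1)$, this efficient map sends the two laws of Proposition 4.1 to $\mathcal H_{u+1}$ and $\mathcal H_u$. Since $R$ is constant, $\mathcal H_{R+1}\approx\mathcal H_0$.

Let $\lambda^2=\sum_v\kappa^{2v}=1+o(1)$. Apply the above at noise level $\lambda\sigma\ge\sigma$, and divide $y$ by $\lambda$. The Gaussian prior becomes $N(0,1)$. Finally, condition every coordinate of every discrete $z_v$ to lie in $[-\sqrt m,\sqrt m]$, which costs $o(1)$ in total variation.

Let $\pi$ be the resulting law of a coordinate of $\lambda^{-1}\sum_v\kappa^vz_v$. It is symmetric, has variance $1+o(1)$, and is supported on at most $(2\sqrt m/\Delta+1)^{R+1}\le m^C$ points of $[-2\sqrt m,2\sqrt m]$. ∎

### 4.3 Estimation Error

*Proof of Theorem 2.3, part 2.* A test does not know $\beta^\star$, so we measure the error on extra samples. Append $2n'$ rows with independent entries from $\nu$, where $n'=\lfloor p/(4K)\rfloor$. The enlarged design is $(s,K^2)$-admissible. We take for $\pi$ the prior of Section 4.2 for the constant $K^2$, which also satisfies part 1 for the original design.

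Start from data on the enlarged design with noise level $s^{-K}$. Add noise to the first $n$ responses to reach level $\sigma$, and compute $\widehat\beta$ from those $n$ samples. Split the other rows into $n'$ pairs, and take the difference of the residuals $y_i-\langle x_i,\widehat\beta\rangle$ in each pair. Let $L$ be the average of the squared differences, divided by $2p\operatorname{Var}(\nu)$.

Given $(\beta^\star,\widehat\beta)$, the differences are independent and centered. Their variance is $2\operatorname{Var}(\nu)\|\widehat\beta-\beta^\star\|_2^2+2s^{-2K}$, and their kurtosis is $O(\rho^{-1}\log^2p)=o(n')$. By Chebyshev's inequality, under either prior,
$$L=(1+o_{\mathbb P}(1))\,\|\widehat\beta-\beta^\star\|_2^2/p+o_{\mathbb P}(1).$$

Under the Gaussian prior, condition on the first $n$ samples and on $\widehat\beta$. Then $\beta^\star-\widehat\beta\sim N(b,\Sigma_\sigma)$ for some $b$. Its squared norm has mean $\|b\|_2^2+\operatorname{Tr}\Sigma_\sigma$ and variance at most $4\|b\|_2^2+2p$. So the event
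$$L\le\operatorname{Tr}\Sigma_\sigma/p-\eta/2$$
has probability $o(1)$. This event is efficiently decidable, so by part 1 it also has probability $o(1)$ under $\pi$. The claim follows. ∎

## 5 Discussions

**Side Information.** The tree used by Yan and Bien (2018) might be viewed as a statistical aid only. Theorem 2.3 and Proposition 2.4 show that knowledge of the groups can also be computationally necessary. The data may determine the coefficients accurately while no efficient method detects that groups exist.

**Other Responses.** If $s\ge p^\alpha$, we may take $\sigma=p^{-2}$. Part 1 then extends to any efficiently samplable response whose law is $O(1)$-Lipschitz in $\langle x_i,\beta^\star\rangle$ in total variation, as in logistic regression. Indeed, generating the responses from the $y_i$ costs $O(n\sigma)=o(1)$.

**What Is Not Covered.** The lower bound is conditional on LWE, and the exponent $C$ has not been optimized. The number of values must grow, and the theorem concerns one hard prior. Special alphabets can be easier: linear programming recovers sign vectors from slightly more than $p/2$ noiseless Gaussian measurements (Mangasarian and Recht, 2011). We also need some noise. With exponentially small noise and a continuous design, lattice reduction recovers coefficients on a known grid (Gamarnik and Zadik, 2018). Bounded $d$, bounded $s$, and the regime $n>k$ with unknown support are not addressed.

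## A Proofs: Typical Behavior of the Design

We use Talagrand's convex concentration inequality in the following form. Suppose $x$ has independent coordinates, each in an interval of length $b$. Then for a fixed matrix $M$ and $u\ge1$, the norm $\|Mx\|_2$ is within $Cbu\|M\|$ of $(\mathbb E\|Mx\|_2^2)^{1/2}$, except with probability $2e^{-u^2}$. For a row of $X$ and $\|M\|\le1$, the deviation is thus $O(m)$ w.o.p.

Put $\bar x_i=\mathbb Ex_i$ and $t_0=s/(3K^3)$. Admissibility gives $\mathbb E\|x_i\|_2^2=O(s)$ and $\rho/K^2\le\operatorname{Var}X_{ij}\le K\rho$. Let $\Omega$ be independent of $x_i$, with $0\preceq\Omega\preceq I$ and $\operatorname{Tr}\Omega\ge p/K$. Given $\Omega$, the mean of $x_i^{\mathsf T}\Omega x_i$ is $O(s)$ and at least $\bar x_i^{\mathsf T}\Omega\bar x_i+3t_0$. Its deviation is $O(m\sqrt s)=o(s)$ w.o.p. Hence, w.o.p.,
$$x_i^{\mathsf T}\Omega x_i\ge\bar x_i^{\mathsf T}\Omega\bar x_i+2t_0. \tag{A.1}$$

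*Proof of Lemma 3.1.* The three sums in item 1, and also $\sum_iD_{il}^2$, have mean $O(s)$ and independent nonnegative terms of size $O(\log^2p)$. The Chernoff bound shows that they are $O(s)$ w.o.p. Given their magnitudes, the $D_{il}$ have independent uniform signs. Thus $\mathbb P(\|D\|\ge u)\le(n+p)e^{-u^2/(2v)}$, where $v$ is the largest row or column sum of squares (Tropp, 2012). This proves item 1.

The bound on $S_i$ is (A.1) with $\Omega=\Sigma_{-i}$. Next, the random pairing is independent of $\Sigma_{-i}$, and
$$\mathbb Ef_lf_l^{\mathsf T}=\frac2{p-1}\Big(I-\frac1p\mathbf 1\mathbf 1^{\mathsf T}\Big).$$
So $\sum_lf_l^{\mathsf T}\Sigma_{-i}f_l$ has conditional mean at least $\operatorname{Tr}\Sigma_{-i}-1\ge p/K-1$. Transposing two features in the pairing changes this sum by at most $4$. By Azuma's inequality for random permutations, the sum is at least $p/(2K)$ w.o.p.

Given the pairing and the other rows, the $D_{il}^2$ are independent with mean $\operatorname{Var}(\nu)/(2K^2)$. The Chernoff bound gives $\sum_lD_{il}^2f_l^{\mathsf T}\Sigma_{-i}f_l\ge2cs$ w.o.p. The matrix $\Sigma_{-i}-\Sigma$ is positive semidefinite, with rank and norm at most one. Replacing $\Sigma_{-i}$ by $\Sigma$ therefore loses at most $2\max_lD_{il}^2=o(s)$. This proves item 2.

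Given $X$, the vectors $g_j$ and $r_i$ are centered Gaussians. Their coordinates have variances $\Sigma_{jj}\le1$ and $x_i^{\mathsf T}\Sigma x_i\le\sigma_0^2$. Item 3 follows. ∎

## B Proofs: The Smallest Singular Value

*Proof of Lemma 4.2.* We reveal one row at a time. Let $X^{(i)}$ have rows $x_1,\dots,x_i,\bar x_{i+1},\dots,\bar x_n$, and put
$$A_i=I+t_0\sum_{l>i}e_le_l^{\mathsf T}+X^{(i)}X^{(i)\mathsf T}.$$
Then $A_0\succeq t_0I$ and $A_n=I+XX^{\mathsf T}$.

The matrices $A_{i-1}$ and $A_i$ agree outside row and column $i$. Let $B$ be the inverse of their common minor, padded with zeros. Put $M=BX^{(i-1)}$ and $\Omega=I-X^{(i-1)\mathsf T}BX^{(i-1)}$. These matrices depend only on earlier rows, and
$$MM^{\mathsf T}\preceq B\preceq I,\qquad0\preceq\Omega\preceq I,\qquad\operatorname{Tr}\Omega\ge p-n .$$
Let $u=e_i-M\bar x_i$ and $v_i=M(x_i-\bar x_i)$. Block inversion gives
$$A_{i-1}^{-1}=B+\frac{uu^{\mathsf T}}{1+t_0+\bar x_i^{\mathsf T}\Omega\bar x_i},\qquad A_i^{-1}=B+\frac{(u-v_i)(u-v_i)^{\mathsf T}}{1+x_i^{\mathsf T}\Omega x_i}.$$
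The first denominator is $O(s)$. By (A.1), the second exceeds it by at least $t_0$ w.o.p., and hence by a factor $1+c$. We also have
$$(u-v_i)(u-v_i)^{\mathsf T}\preceq(1+c)uu^{\mathsf T}+(1+1/c)v_iv_i^{\mathsf T}.$$
Therefore, w.o.p.,
$$A_i^{-1}\preceq A_{i-1}^{-1}+\frac Cs\,v_iv_i^{\mathsf T}. \tag{B.1}$$

The $l$-th diagonal entry of $A_i^{-1}$ is the reciprocal of a Schur complement. That complement is at least $t_0$: always if $l>i$, and w.o.p. by (A.1) if $l\le i$. So $\operatorname{Tr}B\le\operatorname{Tr}A_{i-1}^{-1}\le n/t_0$ w.o.p. Given the earlier rows, $\|v_i\|_2^2$ then has mean at most $K\rho\operatorname{Tr}B=O(1)$. Talagrand's inequality gives $\|v_i\|_2^2\le m^3$ w.o.p.

Let $H_i=v_iv_i^{\mathsf T}\mathbf 1\{\|v_i\|_2^2\le m^3\}$, and let $\bar H_i$ be its mean given the earlier rows. Then $0\preceq H_i\preceq m^3I$ and $\bar H_i\preceq K\rho A_{i-1}^{-1}$. For such an adapted sequence, Lieb's concavity theorem shows that
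$$\operatorname{Tr}\exp\Big(m^{-3}\sum_{l\le i}(H_l-2\bar H_l)\Big)$$
is a supermartingale (Tropp, 2011). By Markov's inequality, $\sum_{l\le i}H_l\preceq2\sum_{l\le i}\bar H_l+m^4I$ for all $i$, w.o.p. Summing (B.1) now gives
$$\|A_i^{-1}\|\le\frac{Cm^4}s+\frac Cp\sum_{l<i}\|A_l^{-1}\|.$$
The discrete Gronwall inequality yields $\|A_n^{-1}\|=O(m^4/s)$, which proves the lemma. ∎

## C Proofs: Exhaustive Search

*Proof of Proposition 2.4.* Let $\mathcal N$ consist of the vectors in $\mathcal S_{p,d}$ with entries in $(B/p^2)\mathbb Z\cap[-B,B]$. Then $|\mathcal N|\le(2d)^p(p^2+1)^d\le(2d)^{Cp}$. Let $\widehat\beta$ minimize $\|y-Xb\|_2$ over $b\in\mathcal N$.

Rounding $\beta^\star$ toward zero gives a point of $\mathcal N$. Hence $\|y-X\widehat\beta\|_2\le(2\sigma+B)\sqrt n$ with probability $1-o(1)$. On this event, at least half of the residuals of $\widehat\beta$ are at most $t=4\sigma+2B\log p$ in absolute value.

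Fix $b\in\mathcal N$ with $\|b-\beta^\star\|_2^2\ge pt^2/\sqrt s$. Then $\langle x_i,\beta^\star-b\rangle$ is a sum of independent terms. Its variance is at least $t^2\sqrt s/K^2$, and each term is within $2Kt$ of its mean. By the Berry–Esseen theorem, it falls in any given interval of length $2t$ with probability at most $Cs^{-1/4}$.

The rows are independent, so half of the residuals of $b$ are at most $t$ with probability at most $2^n(Cs^{-1/4})^{n/2}\le s^{-n/10}$. When $n\ge Cp\log(2d)/\log s$, a union bound over $\mathcal N$ excludes every such $b$. ∎
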